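\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\numberwithin{equation}{section}

\title{On the equivalence of optimal control problems for Schr\"odinger equations with an arbitrary control region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal time and minimal norm null control problems for internally controlled Schr\"odinger equations are known to be equivalent under the geometric control condition. We study them for an arbitrary control region of positive measure, where exact controllability may fail. Fix $T>0$, and norm the states that are null controllable in time $T$ by their control cost. On an open and dense subset of this space, the minimal norm control is unique and bang-bang, and it is the only minimal time control for the corresponding bound. For every $T$ this subset contains all nonzero states in $D(e^{A\sqrt{-\Delta}})$, where $A$ depends only on the domain and the region. Next, we give a necessary and sufficient condition for the equivalence to hold for all null controllable states and all admissible bounds. It holds for every region of positive measure on the round sphere. It fails for an open subset of a smooth planar domain, where both directions of the equivalence break down. Finally, the equivalence of optimal target, norm and time problems with target balls of positive radius is extended to every region of positive measure.\\

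\noindent\textbf{Key words.} minimal time, minimal norm, optimal distance, bang-bang property, Schr\"odinger equations\\

\noindent\textbf{AMS Subject Classifications.} 35Q93, 49K20, 93C20
\end{abstract}

\section{Introduction}

Let us first describe the minimal time and minimal norm problems. Let $\Omega\subset\mathbb R^n$ be a bounded domain of class $C^\infty$. We also allow $\Omega$ to be a smooth compact connected Riemannian manifold without boundary, in which case the boundary condition below is dropped. \emph{The control region $\omega\subset\Omega$ is any measurable set of positive measure.} The norm and inner product of $L^2(\Omega)=L^2(\Omega;\mathbb C)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Controls are essentially bounded $L^2(\Omega)$-valued functions of time, with norm $\|\cdot\|_\infty$. Let $y(\cdot;u,y_0)$ solve
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
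\partial_ty+i\Delta y=\chi_\omega u&\mbox{in }\Omega\times\mathbb R^+,\\
y=0&\mbox{on }\partial\Omega\times\mathbb R^+,\\
y(0)=y_0\in L^2(\Omega).&
\end{array}\right.
\end{equation}
For $M>0$ and $T>0$, and with $\inf\emptyset=\infty$, consider
\begin{description}
\item $(TOCP)_M$: $T_M\triangleq\inf\{s>0;\ y(s;u,y_0)=0\mbox{ for some }u\mbox{ with }\|u\|_\infty\le M\}$;
\item $(NOCP)_T$: $M_T\triangleq\inf\{\|v\|_\infty;\ v\in L^\infty((0,T);L^2(\Omega)),\ y(T;v,y_0)=0\}$.
\end{description}
A control is optimal if it attains the infimum. Optimal controls to $(TOCP)_M$ are identified when they agree on $(0,T_M)$. An optimal control is \emph{bang-bang} if its norm equals $M$ a.e.\ on $(0,T_M)$, respectively $M_T$ a.e.\ on $(0,T)$. We write $M_T(y_0)$ when the state varies. It is a norm on the space of null controllable states
\[
\mathcal R_T\triangleq\{y_0\in L^2(\Omega);\ M_T(y_0)<\infty\}.
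\]
The equivalence of the two problems consists of two assertions:
\begin{description}
\item $(E1)_M$: each optimal control to $(TOCP)_M$ is, on $(0,T_M)$, optimal for $(NOCP)_{T_M}$;
\item $(E2)_T$: the zero extension of each optimal control to $(NOCP)_T$ is optimal for $(TOCP)_{M_T}$.
\end{description}

Next we recall three further problems. Fix $T>0$ and $y_0,z_d\in L^2(\Omega)$ with $r_T\triangleq\|y(T;0,y_0)-z_d\|>0$. For $\tau\in[0,T)$ and a control $u$ on $(\tau,T)$, put $d(u,\tau)\triangleq\|y(T;\chi_{(\tau,T)}u,y_0)-z_d\|$. The problems are
\begin{description}
\item $(OP)^{M,\tau}$: $r(M,\tau)\triangleq\inf\{d(u,\tau);\ \|u\|_\infty\le M\}$;
\item $(NP)^{\tau,r}$: $M(\tau,r)\triangleq\inf\{\|u\|_\infty;\ d(u,\tau)\le r\}$;
\item $(TP)^{M,r}$: $\tau(M,r)\triangleq\sup\{\tau\in[0,T);\ d(u,\tau)\le r\mbox{ for some }u\mbox{ with }\|u\|_\infty\le M\}$.
\end{description}
We set $M^\tau\triangleq M(\tau,0)\in(0,\infty]$.

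For open $\omega$ satisfying the geometric control condition, Zhang \cite{Z} proved $(E1)_M$ and $(E2)_T$ for all $y_0\ne0$, $M$ and $T$, as well as the equivalence of the last three problems. His arguments follow those of Wang and Zuazua \cite{WZu} and of Wang and Xu \cite{WX} for heat equations. They use exact controllability in every time, that is, $\mathcal R_T=L^2(\Omega)$ for all $T$. They also use the bang-bang theorem of Loh\'eac and Tucsnak \cite{LT}, which assumes exact controllability too. Our aim is to remove this assumption.

Let $H=-\Delta$, with eigenvalues $0\le\lambda_1\le\lambda_2\le\cdots$ and an orthonormal basis of eigenfunctions $e_j$. Let $\mathcal F$ be the set of finite linear combinations of the $e_j$. Define
\[
M_T^e(y_0)\triangleq\inf\{\|v\|_\infty;\ y(T;v,y_0)\in\mathcal F\},\qquad
\mathcal G_T\triangleq\{y_0\in\mathcal R_T;\ M_T^e(y_0)<M_T(y_0)\}.
\]
Thus $y_0\in\mathcal G_T$ means that removing all but finitely many modes is strictly cheaper than removing all of them. Finally, let
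\[
X\triangleq D(e^{A\sqrt H}),\qquad\|y\|_X\triangleq\|e^{A\sqrt H}y\|,
\]
where $A=A(\Omega,\omega)$ is the constant in Lemma \ref{Lweight}. The space $X$ contains $\mathcal F$ and is dense in $L^2(\Omega)$.

Our first main result holds for every control region.

\begin{Theorem}\label{T1}
Let $T>0$.

$(i)$ If $y_0\in\mathcal G_T$, then $(NOCP)_T$ has exactly one optimal control, and it is bang-bang. Moreover $T_{M_T}=T$, and the zero extension of this control is the only optimal control to $(TOCP)_{M_T}$.

$(ii)$ The set $\mathcal G_T$ is open and dense in $\mathcal R_T$ for the norm $M_T(\cdot)$. It contains every $y_0\neq0$ for which one of the following holds:
\begin{description}
\item $(a)$ $y_0\in X$;
\item $(b)$ $y(T;v,y_0)=0$ for some $v\in C([0,T];L^2(\Omega))$ with $v(0)=v(T)=0$;
\item $(c)$ $\omega$ is open, and $y(T;v,y_0)=0$ for some $v$ with values in a compact subset of $L^2(\Omega)$;
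\item $(d)$ $\mathcal R_T=L^2(\Omega)$.
\end{description}
\end{Theorem}

In case $(a)$, the null controllability of $y_0$ is part of the conclusion. For these states we can treat all $T$ at once.

\begin{Theorem}\label{T2}
There is an at most countable set $\mathcal T\subset\mathbb R^+$, depending only on $\Omega$ and $\omega$, such that the following holds for every $y_0\in X\setminus\{0\}$.

$(i)$ Both problems have optimal controls for all $M,T>0$, and $(E2)_T$ holds for all $T>0$. The function $T\mapsto M_T$ is strictly decreasing, with limits $\infty$ at $0$ and $0$ at $\infty$.

$(ii)$ If $T_M\notin\mathcal T$, then $(E1)_M$ holds, and the optimal control to $(TOCP)_M$ is unique and bang-bang.

$(iii)$ If $\Omega$ is the unit ball of $\mathbb R^n$, $n\ge2$, and $\omega$ is invariant under rotations, then one can take $\mathcal T=\emptyset$.
\end{Theorem}

Part $(iii)$ covers a small concentric ball $\omega$, for which whispering gallery modes rule out exact controllability. We do not know whether one can always take $\mathcal T=\emptyset$. Note that one point of $\mathcal T$ may correspond to a whole interval of bounds $M$.

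The next result determines when the equivalence holds for all states. For $z\in L^2(\Omega)$ and a bounded measurable set $E\subset\mathbb R$, write
\[
f_z(t)\triangleq\chi_\omega e^{itH}z,\qquad p_E(z)\triangleq\int_E\|f_z(t)\|\,dt,\qquad p_T\triangleq p_{(0,T)}.
\]

\begin{Theorem}\label{T3}
The following statements are equivalent:
\begin{description}
\item $(a)$ for each $T>0$, $\eta_T(\delta)\triangleq\sup_{z\ne0}p_\delta(z)/p_T(z)$ tends to $0$ as $\delta\to0^+$;
\item $(b)$ $(E1)_M$ holds whenever $y_0\ne0$ and $T_M<\infty$;
\item $(c)$ statement $(b)$ holds, and $(E2)_T$ holds whenever $y_0\ne0$ and $M_T<\infty$.
\end{description}
They imply that $\mathcal R_T$ does not depend on $T$. They are true if $\mathcal R_T=L^2(\Omega)$ for all $T$. They are also true for every $\omega$ of positive measure when $\Omega$ is the unit sphere $\mathbb S^n$.
\end{Theorem}

Thus Theorem \ref{T3} contains the first equivalence theorem of \cite{Z}. On $\mathbb S^n$ with $n\geq2$, exact controllability fails as soon as $\overline\omega$ misses a great circle (see \cite{MR}), but the equivalence survives. In general, however, some restriction on the state or on the region is necessary.

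\begin{Theorem}\label{T4}
There are a bounded $C^\infty$ domain $\Omega\subset\mathbb R^2$ and a nonempty open set $\omega\subset\Omega$ with the following property. For each $T_0>0$ there is $y_0\in L^2(\Omega)$ with
\[
M_T=\infty\ \mbox{ for }T<T_0,\qquad M_T=1\ \mbox{ for }T\ge T_0.
\]
For this state, $(E1)_M$ fails for every $M>1$ and $(E2)_T$ fails for every $T>T_0$. Moreover, $(TOCP)_1$ and $(NOCP)_{T_0}$ have infinitely many optimal controls that are not bang-bang.
\end{Theorem}

In contrast, the second equivalence theorem of \cite{Z} needs no geometric condition. Cases $(i)$--$(iii)$ below are that theorem for arbitrary $\omega$. Case $(iv)$ adds the target of radius zero.

\begin{Theorem}\label{T5}
In each of the following cases, the problems $(OP)^{M,\tau}$, $(NP)^{\tau,r}$ and $(TP)^{M,r}$ have the values $r$, $M$ and $\tau$ respectively. They have the same unique optimal control $u$, and $\|u(t)\|=M$ for a.e.\ $t\in(\tau,T)$.
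\begin{description}
\item $(i)$ $\tau\in[0,T)$, $0<M<M^\tau$ and $r=r(M,\tau)$;
\item $(ii)$ $\tau\in[0,T)$, $0<r<r_T$ and $M=M(\tau,r)$;
\item $(iii)$ $M>0$, $r\in[r(M,0),r_T)\cap(0,r_T)$ and $\tau=\tau(M,r)$;
\item $(iv)$ $\tau\in[0,T)$, $r=0$, $M=M^\tau$, and the complex conjugate of $z_d-y(T;0,y_0)$ lies in $\mathcal G_{T-\tau}$.
\end{description}
\end{Theorem}

The closest result known to us that does not assume controllability is the abstract bang-bang theorem of Wang and Zhang \cite{WZh}. Its hypothesis (H1) requires that the effect of any control on $(0,t)$ can be reproduced by a control on $(t,T)$. For (\ref{eq}) this forces $\mathcal R_T$ to be independent of $T$. Hence (H1) fails in the example of Theorem \ref{T4}, where Theorems \ref{T1}, \ref{T2} and \ref{T5} still apply. For the general theory of time and norm optimal controls we refer to \cite{F,WWXZ}, and for later parabolic results to \cite{QW,BT}.

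Several ideas in the proofs come from elsewhere. Lemma \ref{Lweight} adapts the method of Lebeau and Robbiano \cite{LR}, with a filter in time replacing parabolic dissipation. Related estimates without geometric control are those of Lebeau \cite{Le} for waves in analytic geometry and the logarithmic estimates of \cite{P,LL}. The holomorphic extension of $f_z$ to a half-plane was used in \cite{LT} for unique continuation from measurable time sets. Lemma \ref{Linterp} is a quantitative version, of Khinchin--Ostrowski type, in which $\|z\|$ does not appear. This is what replaces exact controllability. The condition $M_T^e<M_T$ is modelled on the essential norm condition for Hankel operators \cite{AAK} and on Strebel points in Teichm\"uller theory, which also form an open dense set \cite{La}. On the sphere we use the scarcity of quadratic residues, in the spirit of Meyer \cite{Me}. The example is built from the classical bouncing ball quasimodes. Cases $(i)$--$(iii)$ of Theorem \ref{T5} only need a shortened form of the argument in \cite{WX,Z}.

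Section 2 proves Theorems \ref{T1}--\ref{T4}, and Section 3 proves Theorem \ref{T5}.

\section{Equivalence of $(TOCP)_M$ and $(NOCP)_T$}

Put $\Phi_Tv\triangleq-\int_0^Te^{-itH}\chi_\omega v(t)\,dt$. Then
\begin{equation}\label{duh}
y(T;v,y_0)=e^{iTH}(y_0-\Phi_Tv),\qquad\langle\Phi_Tv,z\rangle=-\int_0^T\langle v(t),f_z(t)\rangle\,dt .
\end{equation}
Let $P_\Lambda$ be the orthogonal projection onto the span of the $e_j$ with $\lambda_j\le\Lambda$. We use Weyl's bound $\#\{j;\ \lambda_j\le\Lambda\}\le C(1+\Lambda)^{n/2}$. We also use the spectral inequality for measurable sets (\cite[Theorem 1]{BM}, see also \cite{AEWZ}): there is $C_0=C_0(\Omega,\omega)>0$ with
\begin{equation}\label{spec}
\|P_\Lambda z\|\le C_0e^{C_0\sqrt\Lambda}\|\chi_\omega P_\Lambda z\|\quad\mbox{for all }\Lambda>0,\ z\in L^2(\Omega).
\end{equation}
Finally, every open interval supports a smooth function $\rho\ge0$ with $\int\rho=1$ and
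\begin{equation}\label{gev}
|\widehat\rho(\lambda)|\le Ce^{-|\lambda|^{3/4}}\quad(\lambda\in\mathbb R),\qquad\mbox{where }\widehat\rho(\lambda)\triangleq\int\rho(t)e^{it\lambda}dt .
\end{equation}
A bump function of Gevrey order $5/4$ has this property.

\subsection{Two observability estimates}

\begin{Lemma}\label{Lweight}
Let $A=2C_0+1$. For each $T>0$ there is $C_T>0$ such that, for every interval $I$ of length $T$,
\[
\|e^{-A\sqrt H}z\|\le C_T\,p_I(z)\quad\mbox{for all }z\in L^2(\Omega).
\]
In particular $p_I$ is a norm.
\end{Lemma}

\begin{proof}
Since $e^{itH}$ is unitary and commutes with $H$, we may assume $I=(0,T)$. Take $\rho$ as in (\ref{gev}), supported in $I$. Put
\[
z_j=\langle z,e_j\rangle,\qquad S=\sup_je^{-2C_0\sqrt{\lambda_j}}|z_j|<\infty .
\]
Let $\Lambda_0>0$ be a number to be chosen. Fix $j$, and set $\Lambda=\max(2\lambda_j,\Lambda_0)$ and
\[
w=\int\rho(t)e^{-it\lambda_j}e^{itH}z\,dt=\sum_k\widehat\rho(\lambda_k-\lambda_j)z_ke_k .
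\]
Then $\langle w,e_j\rangle=z_j$ and $\|\chi_\omega w\|\le(\max\rho)\,p_T(z)$. If $\lambda_k>\Lambda$, then $\lambda_k-\lambda_j\ge\lambda_k/2$. Therefore
\[
\|w-P_\Lambda w\|\le\sigma(\Lambda_0)S,\qquad\sigma(\Lambda_0)\triangleq C\sum_{\lambda_k>\Lambda_0}e^{2C_0\sqrt{\lambda_k}-(\lambda_k/2)^{3/4}} .
\]
By (\ref{spec}),
\[
|z_j|\le\|P_\Lambda w\|\le C_0e^{C_0\sqrt\Lambda}\big((\max\rho)\,p_T(z)+\sigma(\Lambda_0)S\big).
\]
As $\sqrt\Lambda\le2\sqrt{\lambda_j}+\sqrt{\Lambda_0}$ and $j$ is arbitrary, we get
\begin{equation}\label{absorb}
S\le C_0e^{C_0\sqrt{\Lambda_0}}\big((\max\rho)\,p_T(z)+\sigma(\Lambda_0)S\big).
\end{equation}
Weyl's bound gives
\[
e^{C_0\sqrt{\Lambda_0}}\sigma(\Lambda_0)\le C\sum_{\lambda_k>\Lambda_0}e^{3C_0\sqrt{\lambda_k}-(\lambda_k/2)^{3/4}}\longrightarrow0\quad\mbox{as }\Lambda_0\to\infty .
\]
So we can choose $\Lambda_0$, independently of $z$, to absorb the last term of (\ref{absorb}). This gives $S\le Cp_T(z)$. It remains to note that $\|e^{-A\sqrt H}z\|^2\le S^2\sum_je^{-2\sqrt{\lambda_j}}$.
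\end{proof}

\begin{Lemma}\label{Linterp}
Let $E\subset(0,T)$ have positive measure. There are $C>0$ and $\theta\in(0,1)$ such that
\[
\|e^{-TH}z\|\le C\,p_E(z)^\theta\,p_T(z)^{1-\theta}\quad\mbox{for all }z\in L^2(\Omega).
\]
In particular, if $z\neq0$, then $f_z(t)\ne0$ for a.e.\ $t>0$.
\end{Lemma}

\begin{proof}
We may assume $p_T(z)=1$. The constants below do not depend on $z$.

\emph{Step 1. A holomorphic function on a triangle.}

The function $F(\zeta)=\chi_\omega e^{i\zeta H}z$ is bounded and continuous for $\operatorname{Im}\zeta\ge0$, and holomorphic for $\operatorname{Im}\zeta>0$. Since $A\sqrt\lambda-s\lambda\le A^2/(4s)$, Lemma \ref{Lweight} gives
\[
\|F(\zeta)\|\le C\exp\big(A^2/(4\operatorname{Im}\zeta)\big).
\]
Let $D$ be the open triangle with vertices $0$, $T$ and $(1+i)T/2$. Put
\[
G(\zeta)=\exp\Big(-\frac{A^2}{2\zeta}-\frac{A^2}{2(T-\zeta)}\Big)F(\zeta),\qquad G(0)=G(T)=0 .
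\]
Then $G$ is continuous on $\overline D$, and $\|G(t)\|\le\|f_z(t)\|$ on the base. The numbers $\operatorname{Re}\zeta^{-1}$ and $\operatorname{Re}(T-\zeta)^{-1}$ are positive on the two other sides, and on each of these sides one of them equals $1/(2\operatorname{Im}\zeta)$. Hence $\|G\|\le C$ there.

\emph{Step 2. Smallness inside the triangle.}

Let $J=[3T/8,5T/8]+iT/4\subset D$. Let $\mu_\zeta$ be the harmonic measure of $D$ at $\zeta\in J$. On the base, $\mu_\zeta$ is dominated by the harmonic measure of the half-plane, hence by $4(\pi T)^{-1}dt$. On the boundary of a polygon, harmonic measure and arc length have the same null sets. Hence $\theta\triangleq\min_{\zeta\in J}\mu_\zeta(E)$ lies in $(0,1)$.

Let $\gamma\ge1$ and $\zeta\in J$. The subharmonicity of $\log\|G\|$ and Jensen's inequality give
\[
\gamma^\theta\|G(\zeta)\|\le\exp\int_{\partial D}\log\big(\gamma^{\chi_E}\|G\|\big)d\mu_\zeta\le\int_{\partial D}\gamma^{\chi_E}\|G\|\,d\mu_\zeta\le C\big(\gamma p_E(z)+1\big).
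\]
Take $\gamma=1/p_E(z)$, or let $\gamma\to\infty$ if $p_E(z)=0$. The modulus of the exponential factor in $G$ has a positive lower bound on $J$. Thus $\|F\|\le Cp_E(z)^\theta$ on $J$.

\emph{Step 3. Conclusion.}

Apply Lemma \ref{Lweight} to $e^{-TH/4}z$ on the interval $(3T/8,5T/8)$. By Step 2,
\[
\|e^{-A\sqrt H}e^{-TH/4}z\|\le Cp_E(z)^\theta .
\]
The result follows, since $e^{-T\lambda}\le Ce^{-A\sqrt\lambda-T\lambda/4}$ for $\lambda\geq0$.
\end{proof}

\subsection{Properties of the function $T\mapsto M_T$}

Write $M_{T-}=\lim_{S\to T^-}M_S$.

\begin{Lemma}\label{Lbasic}
Let $y_0\ne0$.

$(i)$ For each $T>0$,
\begin{equation}\label{dual}
M_T=\sup_{z\ne0}\frac{|\langle y_0,z\rangle|}{p_T(z)}\ge\frac{\|y_0\|}T .
\end{equation}
The problem $(NOCP)_T$ has an optimal control if $M_T<\infty$. The function $T\mapsto M_T$ is nonincreasing and right-continuous.

$(ii)$ If $y_0\in X$, then $M_{kT}\le C_T\|y_0\|_X/k$ for all $T>0$ and $k\in\mathbb N^+$.

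$(iii)$ For each interval $I=(a,b)\subset(0,T)$ there is a control $w_I$, vanishing outside $\omega\times I$, with $\Phi_Tw_I=e_1$.

$(iv)$ If $T_M<\infty$, then $T_M=\min\{T>0;\ M_T\le M\}$ and $(TOCP)_M$ has an optimal control. In this case $(E1)_M$ holds if and only if $M_{T_M}=M$.

$(v)$ If $T=T_M<\infty$ and $M_{T-}=M_T$, then $M_T=M$. If $M_T<M<M_{T-}$, then $T_M=T$ and $(E1)_M$ fails.
\end{Lemma}

\begin{proof}
$(i)$ Let $N$ be the supremum in (\ref{dual}). By (\ref{duh}), $N\le M_T$. If $N<\infty$, then $f_z\mapsto\langle z,y_0\rangle$ is a functional of norm $N$ on a subspace of $L^1((0,T);L^2(\Omega))$. The Hahn--Banach theorem gives $v$ with $\|v\|_\infty=N$ and $\langle z,y_0\rangle=-\int_0^T\langle f_z,v\rangle dt$ for all $z$. Thus $y_0=\Phi_Tv$, $M_T=N$, and $v$ is optimal. The choice $z=y_0$ gives the lower bound. By (\ref{dual}), $M_T$ is a supremum of continuous nonincreasing functions of $T$. It is therefore nonincreasing and right-continuous.

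$(ii)$ By Lemma \ref{Lweight}, $|\langle y_0,z\rangle|\le C_T\|y_0\|_X\,p_{(jT,(j+1)T)}(z)$. Sum over $0\le j<k$ and use (\ref{dual}).

$(iii)$ By $(ii)$, $e_1=\Phi_{b-a}v$ for some $v$. Take $w_I(t)=e^{ia\lambda_1}\chi_\omega v(t-a)$ for $t\in I$.

$(iv)$ The first sentence follows from $(i)$. Let $T=T_M$. If $M_T=M$, the two problems have the same optimal controls on $(0,T)$. Suppose $M_T<M$, and let $v$ be optimal for $(NOCP)_T$. The control $w=w_{(0,T/2)}-w_{(T/2,T)}$ is nonzero and $\Phi_Tw=0$. Choose $s>0$ with $\|v+sw\|_\infty=M$. Then $v+sw$ is optimal for $(TOCP)_M$ and not for $(NOCP)_T$.

$(v)$ If $T=T_M$, then $M_T\le M<M_S$ for all $S<T$. This gives the first claim. The second follows from $(iv)$.
\end{proof}

\subsection{Equivalence for a given initial state}

\begin{proof}[Proof of Theorem \ref{T1}]
By Lemma \ref{Lbasic}$(ii)$, $\mathcal F\subset X\subset\mathcal R_T$. By (\ref{duh}),
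\[
M_T^e(y)=\inf_{w\in\mathcal F}M_T(y-w).
\]
So $M_T^e$ is a seminorm on $\mathcal R_T$ dominated by $M_T$. In particular $\mathcal G_T$ is open. The rest of the proof has four steps.

\emph{Step 1. If $y_0\in\mathcal G_T$, every optimal control $v$ to $(NOCP)_T$ is bang-bang.}

Suppose that $\|v(t)\|\le M_T-\varepsilon$ on a set $E$ of positive measure, with $\varepsilon>0$. By (\ref{dual}) there are $z_k$ with $p_T(z_k)=1$ and $|\langle y_0,z_k\rangle|\to M_T$. By (\ref{duh}),
\[
|\langle y_0,z_k\rangle|\le M_T-\varepsilon p_E(z_k).
\]
Hence $p_E(z_k)\to0$, and Lemma \ref{Linterp} gives $e^{-TH}z_k\to0$. So $\langle w,z_k\rangle\to0$ for each $w\in\mathcal F$, and
\[
M_T(y_0)=\lim_{k\to\infty}|\langle y_0-w,z_k\rangle|\le M_T(y_0-w).
\]
Taking the infimum over $w$ contradicts $y_0\in\mathcal G_T$.

\emph{Step 2. Proof of $(i)$.}

An optimal control exists by Lemma \ref{Lbasic}. The average of two optimal controls is optimal, hence bang-bang. By strict convexity of $L^2(\Omega)$, the two controls coincide. If $M_S\le M_T$ for some $S<T$, the zero extension of an optimal control to $(NOCP)_S$ would contradict Step 1. Hence $T_{M_T}=T$, and the two problems have the same optimal controls on $(0,T)$.

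\emph{Step 3. In each of the cases $(a)$--$(d)$, $M_T^e(y_0)=0$.}

Since $M_T(y_0)>0$, this will show that $y_0\in\mathcal G_T$.

$(a)$ We have $M_T(y_0-P_\Lambda y_0)\le C_T\|y_0-P_\Lambda y_0\|_X\to0$ as $\Lambda\to\infty$.

$(b)$ Here $y_0=\Phi_Tv$. Since $M_T^e(\Phi_Tu)\le\|u\|_\infty$ for every $u$, uniform approximation reduces us to continuous $v$ with compact support in $(0,T)$. Let $\rho$ be as in (\ref{gev}), supported in $(0,\delta)$ with $\delta$ small. Then $\Phi_T(\rho*v)=\widehat\rho(-H)\Phi_Tv$ belongs to $X$. Also $\rho*v\to v$ uniformly as $\delta\to0$. Now use $(a)$.

$(c)$ The control $\chi_\omega v$ is a uniform limit of finite sums of controls $a(t)g$, with $a\in L^\infty(0,T)$ and $g\in C_c^\infty(\omega)$. It suffices to treat one of these. Choose $a_k\in C_c(0,T)$ with $a_k\to a$ in $L^1$ and $\int a_k=\int a$. The functions $b_k(t)=\int_0^t(a-a_k)$ vanish at $0$ and $T$ and tend to $0$ uniformly. As $g$ and $Hg$ are supported in $\omega$, integration by parts gives
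\[
\Phi_T(ag)=\Phi_T(a_kg)+\Phi_T(ib_kHg).
\]
By $(b)$, $M_T^e(\Phi_T(ag))\le\|Hg\|\max|b_k|\to0$.

$(d)$ The operator $\Phi_T$ is onto. By the open mapping theorem, $M_T(\cdot)\le C\|\cdot\|$. The claim follows because $\mathcal F$ is dense in $L^2(\Omega)$.

\emph{Step 4. The set $\mathcal G_T$ is dense.}

Let $y\in\mathcal R_T$ and $0<\varepsilon<1/2$. Choose $z$ with $p_T(z)=1$ and $\operatorname{Re}\langle y,z\rangle\ge M_T(y)-\varepsilon^2$. Put $v=-\beta f_z/(\|f_z\|+\delta)$, where $\delta>0$ and $\beta\in C_c((0,T);[0,1])$. Then $\|v\|_\infty\le1$, and we can choose $\delta$ and $\beta$ so that $\langle\Phi_Tv,z\rangle\ge1/2$. By Step 3, $M_T^e(\Phi_Tv)=0$. Hence $y'=y+\varepsilon\Phi_Tv$ satisfies
\[
M_T(y')\ge M_T(y)-\varepsilon^2+\varepsilon/2>M_T(y)\ge M_T^e(y)=M_T^e(y').
\]
Thus $y'\in\mathcal G_T$, while $M_T(y'-y)\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
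Define
\[
\mathcal T=\{T>0;\ M_{T-}(y)>M_T(y)\mbox{ for some }y\in X\}.
\]

\emph{Step 1. Proof of $(i)$ and $(ii)$.}

By Theorem \ref{T1}, $y_0\in\mathcal G_T$ for all $T$. This gives $(E2)_T$ and $T_{M_T}=T$, hence strict monotonicity. The limits and the existence statements follow from Lemma \ref{Lbasic}. By part $(ii)$ of that lemma,
\begin{equation}\label{lip}
|M_S(y)-M_S(y')|\le C_{T/2}\|y-y'\|_X\quad\mbox{for }S\ge T/2\mbox{ and }y,y'\in X .
\end{equation}
Let $\{y_k\}_{k\ge1}$ be dense in $X$. By (\ref{lip}), each point of $\mathcal T$ is a discontinuity of one of the monotone functions $S\mapsto M_S(y_k)$. So $\mathcal T$ is at most countable. If $T_M\notin\mathcal T$, then $M=M_{T_M}$ by Lemma \ref{Lbasic}$(v)$, and Theorem \ref{T1}$(i)$ gives $(ii)$.

\emph{Step 2. Observability in the ball for bounded angular degree.}

Let $\Omega$ be the unit ball and $\omega=\{x;\ |x|\in\omega_0\}$, with $\omega_0\subset(0,1)$. Let $\Pi_N$ be the orthogonal projection onto the functions whose expansion in spherical harmonics contains only degrees $\ell\le N$. It commutes with $H$ and with $\chi_\omega$. We claim that
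\begin{equation}\label{sector}
\|z\|\le C_{N,S}\,p_S(z)\quad\mbox{for }S>0\mbox{ and }z=\Pi_Nz .
\end{equation}

Fix a degree $\ell$ and put $\nu=\ell+n/2-1$. The eigenfunctions of this degree have radial parts $r^{1-n/2}J_\nu(j_kr)$ and eigenvalues $j_k^2$, where $j_1<j_2<\cdots$ are the positive zeros of the Bessel function $J_\nu$. Since $j_{k+1}^2-j_k^2\to\infty$, the Ingham--Haraux inequality \cite{Ha} gives, for every $S>0$,
\[
\sum_k|a_k|^2\le C\int_0^S\Big|\sum_ka_ke^{itj_k^2}\Big|^2dt\quad\mbox{for all finite sums.}
\]
Let $z=\sum z_k$ be a finite sum of eigenfunctions of degree $\ell$, with $Hz_k=j_k^2z_k$. Apply the inequality at each point of $\omega$ and integrate. This yields $\sum\|\chi_\omega z_k\|^2\le C\int_0^S\|f_z\|^2dt$. For $z_k\neq0$,
\[
\frac{\|\chi_\omega z_k\|^2}{\|z_k\|^2}=\frac{\int_{\omega_0}J_\nu(j_kr)^2r\,dr}{\int_0^1J_\nu(j_kr)^2r\,dr}>0 .
\]
The function $\sqrt{\pi s/2}\,J_\nu(s)$ is bounded and equals $\cos(s-\nu\pi/2-\pi/4)+o(1)$ as $s\to\infty$. By the Riemann--Lebesgue lemma, the ratios tend to $|\omega_0|$. They thus have a positive lower bound, and $\|z\|^2\le C\int_0^S\|f_z\|^2dt$. By density and the orthogonality of different degrees, this holds for all $z=\Pi_Nz$. Since $\|f_z(t)\|\le\|z\|$, (\ref{sector}) follows.

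\emph{Step 3. Proof of $(iii)$.}

Let $y\in X$. Since $p_S(\Pi_Nz)\le p_S(z)$, formula (\ref{dual}) becomes
\[
M_S(\Pi_Ny)=\sup\{|\langle y,z\rangle|/p_S(z);\ z=\Pi_Nz\ne0\}\le M_S(y).
\]
For $z=\Pi_Nz$ and $0<\delta\le T/2$, (\ref{sector}) gives
\[
p_T(z)\le p_{T-\delta}(z)+\delta\|z\|\le(1+\delta C_{N,T/2})\,p_{T-\delta}(z).
\]
Hence $M_{T-}(\Pi_Ny)=M_T(\Pi_Ny)\le M_T(y)$. By (\ref{lip}),
\[
M_{T-}(y)\le M_T(y)+C_{T/2}\|y-\Pi_Ny\|_X .
\]
Letting $N\to\infty$ shows that $\mathcal T=\emptyset$.
\end{proof}

\subsection{Equivalence for all initial states}

\begin{proof}[Proof of Theorem \ref{T3}]
Given $T$ and $z$, let $z^*$ be the complex conjugate of $e^{iTH}z$. Then $\|f_{z^*}(t)\|=\|f_z(T-t)\|$. Therefore
\begin{equation}\label{refl}
\eta_T(\delta)=\sup_{z\ne0}p_{(T-\delta,T)}(z)/p_T(z),\qquad0<\delta<T .
\end{equation}
Clearly $(c)$ implies $(b)$.

\emph{Step 1. $(a)$ implies $(c)$ and the independence of $\mathcal R_T$ from $T$.}

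By (\ref{refl}), $p_{T-\delta}\ge(1-\eta_T(\delta))p_T$. With (\ref{dual}) this gives $M_{T-}=M_T$. So $(b)$ follows from Lemma \ref{Lbasic}$(iv)$ and $(v)$.

Fix $T$, and $\delta\in(0,T)$ with $\eta_T(\delta)\le1/2$. Then $p_{(T-\delta,T)}\le p_{T-\delta}$. Applying this to $e^{ik\delta H}z$ gives $p_{T+k\delta}\le2p_{T+(k-1)\delta}$ for $k\ge1$. Hence $p_{T+k\delta}\le2^kp_T$. As $T$ is arbitrary, all the norms $p_T$ are equivalent, and $\mathcal R_T$ does not depend on $T$.

For $0<S<T$ there is now $c\in(0,1)$ with
\[
p_{(S,T)}(z)=p_{T-S}(z^*)\ge c\,p_T(z^*)=c\,p_T(z).
\]
So $p_S\le(1-c)p_T$ and $M_T\le(1-c)M_S$. Thus $T_{M_T}=T$ whenever $0<M_T<\infty$, which gives $(E2)_T$.

\emph{Step 2. $(b)$ implies $(a)$.}

The function $\eta_T$ is nondecreasing. Suppose that $\alpha\triangleq\lim_{\delta\to0^+}\eta_T(\delta)\in(0,1]$ for some $T$. Choose $\delta_1\in(0,T)$ so that $\eta\triangleq\eta_T(\delta_1)$ satisfies
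\begin{equation}\label{alpha}
2\alpha-\eta>(1-\alpha)\eta .
\end{equation}
This is possible because the inequality is true for $\eta=\alpha$. Using (\ref{refl}), choose inductively $z_k$ and then $\delta_{k+1}\in(0,\delta_k/2)$ so that
\[
p_T(z_k)=1,\qquad p_{E_k}(z_k)>\alpha-1/k,\qquad\mbox{where }E_k=(T-\delta_k,T-\delta_{k+1}).
\]
Let $v=-f_{z_k}/\|f_{z_k}\|$ on $E_k$, $k\ge1$, and $v=0$ on $(0,T-\delta_1)$. Put $y_0=\Phi_Tv$.

For every $z$ we have $|\langle y_0,z\rangle|\le p_{(T-\delta_1,T)}(z)\le\eta\,p_T(z)$. Hence $M_T\le\eta$. On the other hand,
\[
\operatorname{Re}\langle y_0,z_k\rangle\ge2p_{E_k}(z_k)-p_{(T-\delta_1,T)}(z_k)\ge2\alpha-\eta-2/k .
\]
In particular $y_0\neq0$. For $S<T$ and large $k$, we have $E_k\subset(S,T)$ and so $p_S(z_k)\le1-\alpha+1/k$. By (\ref{dual}) and (\ref{alpha}),
\[
M_{T-}\ge\frac{2\alpha-\eta}{1-\alpha}>\eta\ge M_T ,
\]
where the fraction is $\infty$ if $\alpha=1$. By Lemma \ref{Lbasic}$(v)$, $(b)$ fails.

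\emph{Step 3. The exactly controllable case.}

If $\mathcal R_T=L^2(\Omega)$, then $M_T(\cdot)\le C\|\cdot\|$ by the open mapping theorem. Taking $y_0=z$ in (\ref{dual}) gives $\|z\|\le Cp_T(z)$. Hence $\eta_T(\delta)\le C\delta$.

\emph{Step 4. The sphere.}

The eigenvalues are the integers $\lambda=\ell(\ell+n-1)$, and $4\lambda+(n-1)^2$ is a square. So they occupy at most $(p+1)/2$ classes modulo an odd prime $p$. Let $q$ be the product of the first $k$ odd primes. Let $\Sigma$ be the set of classes modulo $q$ that contain an eigenvalue. By the Chinese remainder theorem, $m\triangleq\#\Sigma\le(2/3)^kq$. Put $h=2\pi/q$ and $U=e^{ihH}$. Then
\begin{equation}\label{shift}
f_z(t+jh)=\chi_\omega U^je^{itH}z .
\end{equation}

Since $\prod_{a\in\Sigma}(U-e^{iha})=0$, every $U^j$ with $0\le j<q$ is a linear combination of $U^0,\dots,U^{m-1}$. Taking norms in (\ref{shift}) and integrating over $t\in(0,h)$, we get $p_{2\pi}\le C(q)\,p_{mh}$. Now $mh\to0$ as $k\to\infty$. Hence for each $T>0$ there is $K_T$ with $p_{2\pi}\le K_Tp_T$.

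Next, for any $k$, let $c_j=q^{-1}\sum_{a\in\Sigma}e^{-ihaj}$. Then $|c_j|\le m/q$, and $\sum_{j=0}^{q-1}c_je^{ih\lambda j}=1$ for each eigenvalue $\lambda$. Thus $f_z(t)=\sum_{j=0}^{q-1}c_jf_z(t+jh)$, and
\[
p_h\le(m/q)\,p_{2\pi}\le(2/3)^kK_T\,p_T .
\]
Letting $k\to\infty$ proves $(a)$.
\end{proof}

\subsection{An example where the equivalence fails}

We construct $\Omega$ and $\omega$ for which $\|f_z(\cdot)\|$ can approximate any nonnegative continuous function. We start in one dimension.

\begin{Lemma}\label{L1d}
Let $I$ be a bounded open interval, $Q$ a polynomial of degree at most $K$, and $L,\varepsilon>0$. There are a nonnegative $V\in C_c^\infty(I)$, a nonempty open interval $B\subset I$, numbers $\mu_j\in\mathbb R$ and functions $\psi_j\in C_c^\infty(I)$, $0\le j\le K$, such that
\begin{gather*}
\sum_j\|-\psi_j''+V\psi_j-\mu_j\psi_j\|_{L^2(I)}\le\varepsilon,\\
\Big|\,\Big\|\sum_je^{it\mu_j}\psi_j\Big\|_{L^2(B)}-|Q(t)|\,\Big|\le\varepsilon\quad\mbox{for }0\le t\le L .
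\end{gather*}
\end{Lemma}

\begin{proof}
\emph{Step 1. A cluster of simple eigenvalues.}

Choose $K+1$ disjoint closed subintervals of $I$ of the same length $l>0$, and call them wells. Let $W\in C^\infty(I)$ be nonnegative, vanish exactly on the wells, and equal $\operatorname{dist}(\cdot,\partial I)^{-2}$ near $\partial I$. For $\sigma\ge1$, the operator $h_\sigma=-\partial^2+\sigma W$ is in the limit point case at both ends. It is therefore essentially self-adjoint on $C_c^\infty(I)$ \cite[Theorems X.7 and X.10]{RS}, and its eigenvalues are simple. Its form domain embeds in $H_0^1(I)$, so its spectrum is discrete. Denote the eigenvalues by $\mu_0<\mu_1<\cdots$ and normalized eigenfunctions by $g_j$.

Testing with functions supported in the wells gives $\mu_K\le\pi^2/l^2$. So $g_0$ stays bounded in $H_0^1(I)$ as $\sigma\to\infty$, and $\int W|g_0|^2\to0$. Every weak limit point $g$ has $L^2$ norm $1$ and vanishes outside the wells. Hence $\int|g'|^2\ge\pi^2/l^2$. It follows that $\mu_0\to\pi^2/l^2$, and $\mu_K-\mu_0\to0$.

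\emph{Step 2. Approximation of $Q$.}

Let $D_j(t)$ be the divided difference of $\mu\mapsto e^{it(\mu-\mu_0)}$ at $\mu_0,\dots,\mu_j$. By the Hermite--Genocchi formula, $j!\,i^{-j}D_j(t)$ is $t^j$ times an average of $e^{it(\mu-\mu_0)}$ over $\mu\in[\mu_0,\mu_j]$. Thus
\[
|j!\,i^{-j}D_j(t)-t^j|\le(\mu_K-\mu_0)L^{j+1},\qquad0\le t\le L,\quad 0\le j\le K .
\]
So we can fix a large $\sigma$ and find $c_j\in\mathbb C$ such that $|\sum_jc_je^{it\mu_j}|$ is within $\varepsilon/3$ of $|Q(t)|$ on $[0,L]$.

\emph{Step 3. Choice of $B$, $\psi_j$ and $V$.}

The zeros of each $g_j$ in $I$ are isolated. Choose $s_0\in I$ with $g_j(s_0)\ne0$ for $0\le j\le K$. Choose an interval $B\ni s_0$ so short that $\sum_j|c_j|\sup_B|g_j/g_j(s_0)-1|\le\varepsilon/3$. Put
\[
\varphi_j=|B|^{-1/2}c_jg_j/g_j(s_0).
\]
Then $\|\sum_je^{it\mu_j}\varphi_j\|_{L^2(B)}$ is within $2\varepsilon/3$ of $|Q(t)|$ on $[0,L]$. Since $C_c^\infty(I)$ is a core, we can take $\psi_j\in C_c^\infty(I)$ as close to $\varphi_j$ as we wish in the graph norm of $h_\sigma$. Finally take $V=\beta\sigma W$, where $\beta\in C_c^\infty(I)$ is nonnegative and equals $1$ on the supports of the $\psi_j$.
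\end{proof}

\begin{Proposition}\label{Puniv}
There are a bounded $C^\infty$ domain $\Omega\subset\mathbb R^2$ and a nonempty open set $\omega\subset\Omega$ with the following property. For all $L,\varepsilon>0$ and each nonnegative $g\in C([0,L])$, there is $z\in L^2(\Omega)$ with $\big|\|f_z(t)\|-g(t)\big|\le\varepsilon$ on $[0,L]$.
\end{Proposition}

\begin{proof}
Let $\{Q_k\}_{k\ge1}$ list every polynomial with rational coefficients infinitely often. Apply Lemma \ref{L1d} with $I=I_k\triangleq(2^{-k},2^{1-k})$, $Q=Q_k$, $L=k$ and $\varepsilon=k^{-2}$. This gives $V_k$, $B_k$, $\mu_{k,j}$ and $\psi_{k,j}$. Let $m_k$ be positive integers with $m_k^{-2}\|V_k\|_{C^k}\le2^{-k}$; they will be enlarged below. Then
\[
\kappa\triangleq\Big(1+\sum_km_k^{-2}V_k\Big)^{1/2}
\]
is smooth on $\mathbb R$, is at least $1$, and equals $1$ outside $(0,1)$. Take a bounded $C^\infty$ domain whose intersection with $\{-1<x_1<2\}$ is $(-1,2)\times(0,\pi)$. Define $\Omega$ by replacing this rectangle with $\{-1<x_1<2,\ 0<x_2<\pi/\kappa(x_1)\}$. Set
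\[
\omega=\Big\{x\in\Omega;\ x_1\in\bigcup_kB_k\Big\}.
\]

Fix $k$, and write $m$, $\mu_j$, $\psi_j$ for $m_k$, $\mu_{k,j}$, $\psi_{k,j}$. The constants in the $O$-terms below depend only on $k$ and on the data given by Lemma \ref{L1d} for this $k$. The functions
\[
Z_j(x)=\sqrt{2/\pi}\;\psi_j(x_1)\sin\big(m\kappa(x_1)x_2\big)
\]
are smooth on $\overline\Omega$ and vanish on $\partial\Omega$. On $I_k$ we have $m^2\kappa^2=m^2+V_k$, and $\kappa-1$, $\kappa'$, $\kappa''$ are $O(m^{-2})$. So the first two $x_1$-derivatives of the sine factor are $O(m^{-1})$ there. Hence
\[
(H-m^2-\mu_j)Z_j=\sqrt{2/\pi}\,\big(-\psi_j''+V_k\psi_j-\mu_j\psi_j\big)\sin(m\kappa x_2)+O(m^{-1})
\]
in $L^2(\Omega)$. Note that $\frac2\pi\int_0^{\pi/\kappa}\sin^2(m\kappa x_2)\,dx_2=1/\kappa\le1$. Put $z_k=\sum_jZ_j$. For $0\le t\le k$, Duhamel's formula gives
\[
\Big\|e^{itH}z_k-e^{itm^2}\sum_je^{it\mu_j}Z_j\Big\|\le k\sum_j\|(H-m^2-\mu_j)Z_j\|\le\frac1k+O(m^{-1}).
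\]
Moreover,
\[
\Big\|\chi_\omega\sum_je^{it\mu_j}Z_j\Big\|=\Big\|\kappa^{-1/2}\sum_je^{it\mu_j}\psi_j\Big\|_{L^2(B_k)},
\]
and this is within $k^{-2}+O(m^{-2})$ of $|Q_k(t)|$. So we can choose each $m_k$, independently of the others, such that
\[
\big|\|f_{z_k}(t)\|-|Q_k(t)|\big|\le3/k\quad\mbox{on }[0,k].
\]
The Weierstrass approximation theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Take $\Omega$ and $\omega$ from Proposition \ref{Puniv}. For $k\ge1$ let $E_k=\big((1-2^{-k})T_0,(1-2^{-k-1})T_0\big)$. Approximating a bump function supported in $E_k$ and normalizing, we find $z_k$ with
\[
p_{E_k}(z_k)=1,\qquad p_{(0,T_0+k)\setminus E_k}(z_k)\le1/k .
\]
Let $v=-f_{z_k}/\|f_{z_k}\|$ on $E_k$, $k\ge1$, and $v=0$ elsewhere. Put $y_0=\Phi_{T_0}v$. Then $\operatorname{Re}\langle y_0,z_k\rangle\ge1-1/k$.

If $T<T_0$, then $p_T(z_k)\to0$, so $M_T=\infty$. If $T\ge T_0$, then $p_T(z_k)\to1$, so $1\le M_T\le\|v\|_\infty=1$. Hence $T_M=T_0$ for all $M\geq1$. By Lemma \ref{Lbasic}$(iv)$, $(E1)_M$ fails for $M>1$.

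Note that $v$ vanishes outside $(T_0/2,T_0)$. Let $T>T_0$. For small $s>0$, the control $v+s\big(w_{(0,T_0/2)}-w_{(T_0,T)}\big)$ is optimal for $(NOCP)_T$. At time $T_{M_T}=T_0$ its state is $-se^{iT_0H}e_1\ne0$. So $(E2)_T$ fails.

Finally, for all small $s\ge0$, the controls $v+s\big(w_{(0,T_0/4)}-w_{(T_0/4,T_0/2)}\big)$ are optimal for both $(TOCP)_1$ and $(NOCP)_{T_0}$. None of them is bang-bang.
\end{proof}

\section{Equivalence of three optimal control problems}

Fix $T$, $y_0$ and $z_d$, and put $\xi=z_d-e^{iTH}y_0$. For $M\ge0$ and $\tau\in[0,T]$, define
\[
K(M,\tau)\triangleq\Big\{\int_\tau^Te^{i(T-t)H}\chi_\omega u(t)\,dt;\ \|u\|_\infty\le M\Big\}.
\]
This set is convex, and it is weakly compact by the Banach--Alaoglu theorem. We have $r(M,\tau)=\operatorname{dist}(\xi,K(M,\tau))$, and we use this formula also for $M=0$ and $\tau=T$.

\begin{Lemma}\label{Lr}
The function $r(\cdot,\cdot)$ is continuous on $[0,\infty)\times[0,T]$, and $r(0,\tau)=r(M,T)=r_T$. If $\tau<T$, then $r(M,\tau)\to0$ as $M\to\infty$.
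\end{Lemma}

\begin{proof}
Rescaling and truncating controls shows that the Hausdorff distance between $K(M,\tau)$ and $K(M',\tau')$ is at most $T|M-M'|+\max(M,M')|\tau-\tau'|$. This gives continuity. Also $K(0,\tau)=K(M,T)=\{0\}$.

Let $\tau<T$. If $q$ is orthogonal to the subspace $\bigcup_MK(M,\tau)$, then $\chi_\omega e^{i(t-T)H}q=0$ on $(\tau,T)$. By Lemma \ref{Lweight}, $q=0$. So this subspace is dense, which gives the limit.
\end{proof}

\begin{Lemma}\label{Lone}
Let $\tau\in[0,T)$. Suppose either that $M>0$ and $r=r(M,\tau)>0$, or that $r=0$, $M=M^\tau$ and $\overline\xi\in\mathcal G_{T-\tau}$. Then exactly one control $u$ on $(\tau,T)$ satisfies $\|u\|_\infty\le M$ and $d(u,\tau)\le r$. Moreover, $\|u(t)\|=M>0$ for a.e.\ $t\in(\tau,T)$.
\end{Lemma}

\begin{proof}
In the first case, let $\xi_0$ be the projection of $\xi$ onto $K(M,\tau)$. The controls in question are those of norm at most $M$ that produce $\xi_0$, so at least one exists. Put $\varphi(t)=\chi_\omega e^{i(t-T)H}(\xi-\xi_0)$. For any such control $u$, the variational inequality for the projection gives
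\[
\operatorname{Re}\int_\tau^T\langle u,\varphi\rangle\,dt=\max_{\|u'\|_\infty\le M}\operatorname{Re}\int_\tau^T\langle u',\varphi\rangle\,dt=M\int_\tau^T\|\varphi\|\,dt .
\]
Since $\xi\ne\xi_0$, Lemma \ref{Linterp} shows that $\varphi(t)\ne0$ a.e. Hence $u=M\varphi/\|\varphi\|$.

In the second case, put $v(s)=-\overline{u(T-s)}$ for $s\in(0,T-\tau)$. Taking complex conjugates shows that $d(u,\tau)=0$ if and only if $\overline\xi=\Phi_{T-\tau}v$. Thus $M^\tau=M_{T-\tau}(\overline\xi)$, and the claim follows from Theorem \ref{T1}$(i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
\emph{Step 1. The conclusion holds for each triple $(M,\tau,r)$ as in Lemma \ref{Lone}.}

Let $u$ be the control given by that lemma. We have $r(M,\tau)=r$. No control $u'$ with $\|u'\|_\infty<M$ satisfies $d(u',\tau)\le r$, because it would differ from $u$. Hence $M(\tau,r)=M$. For $\tau'>\tau$, no control $u'$ with $\|u'\|_\infty\le M$ satisfies $d(u',\tau')\le r$, because its zero extension to $(\tau,T)$ would differ from $u$. Hence $\tau(M,r)=\tau$.

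So, for each of the three problems, a control $u'$ on $(\tau,T)$ is optimal exactly when $\|u'\|_\infty\le M$ and $d(u',\tau)\le r$. The only such control is $u$.

\emph{Step 2. Each of the four cases gives such a triple.}

In case $(i)$, $M<M^\tau$ implies $\xi\notin K(M,\tau)$, so $r>0$. In case $(ii)$, Lemma \ref{Lr} and the intermediate value theorem give $M'>0$ with $r(M',\tau)=r$. By Step 1, $M'=M(\tau,r)$. In case $(iii)$, they give $\tau'\in[0,T)$ with $r(M,\tau')=r$. By Step 1, $\tau'=\tau(M,r)$. Case $(iv)$ is the second alternative in Lemma \ref{Lone}.
\end{proof}

\end{document}
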